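# The discrepancy principle for wavelet shrinkage: a sharp oracle inequality and minimax optimality over Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Gaussian white noise model, we study wavelet procedures that select, at each resolution level, the coefficient vector of smallest $\ell_p$ norm whose residual energy does not exceed a non-random tolerance.

First, for $p=1$ and every signal, the quadratic risk is at most twice that of the best soft threshold, up to an explicit remainder. The factor 2 is sharp. For $p\in\{0,1\}$ and $1\le\pi<2$, a single choice of tolerances attains the minimax rate over the Besov balls $B^s_{\pi,r}(R)$ with $s>2/\pi-1$. No choice does so when $1/\pi-1/2<s<2/\pi-1$.

Second, this barrier disappears if $p$ decreases slowly to 1 and the tolerances are set slightly *below* the expected energy of the noise. The resulting procedure attains the minimax rate under the $\mathbb L^2$ risk for all $\pi\ge1$ and $s>(1/\pi-1/2)_+$.

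*Key Words:* Discrepancy principle, oracle inequality, minimax, maxiset, adaptive estimation, Besov spaces.

## 1 Motivation

Suppose that we observe
$$dY_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],\tag{1.1}$$
where $W$ is a standard Brownian motion and $f\in\mathbb L^2([0,1])$ is unknown. Over a Besov ball $B^s_{\pi,r}(R)$ with $s>(1/\pi-1/2)_+$, the minimax quadratic risk has order $n^{-2s/(1+2s)}$ (Donoho and Johnstone (1998)). Universal thresholding misses this rate by a logarithmic factor. The factor can be removed by unbiased risk estimation (Donoho and Johnstone (1995)), Lepski's method (Juditsky (1997)), empirical Bayes rules (Johnstone and Silverman (2005), Zhang (2005)) or aggregation (Chesneau and Lecué (2006)).

The paper *Wavelet procedures, Lepski method and minimax optimality over Besov spaces*, cited below as [WLM], isolates a simple condition called Assumption H: the empirical coefficients discarded at level $j$ have energy at most a constant times $2^j/n$. Combined with a Lepski-type truncation, any such rule attains the minimax rate for $\pi\ge2$. Remark 3.1 of [WLM] regards the case $\pi<2$ as problematic for these rules, and that paper turns to Juditsky's thresholds instead.

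We ask what happens when Assumption H is used as the *definition* of the procedure. **If one takes the simplest fit that the assumption allows, can one reach the minimax rate for $\pi<2$?**

This is a levelwise form of the discrepancy principle of Morozov (1966). With the $\ell_1$ norm as the measure of simplicity, it is the constrained form of basis pursuit denoising (Chen et al. (1998)). The known difficulty is that, in dimension $d$ with unit noise, the energy of the noise fluctuates by $\sqrt d$. Blanchard et al. (2018) prove oracle inequalities for projection estimators with a remainder of this order. For spectral and iterative methods, the remainder can be reduced by smoothing the residuals; see Blanchard and Mathé (2012), Celisse and Wahl (2021) and Nguyen and Mücke (2026). For sparse signals, Stankewitz (2024) studies residual-based stopping of matching pursuit, with bounds involving the logarithm of the dimension. Berk et al. (2021) show that, over very sparse signals, the worst-case risk of the $\ell_1$ rule grows at least like a power of $d$ whatever the tolerance.

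Our answer has two parts.

The first part treats the $\ell_1$ rule and the sparsest keep-or-kill rule. We prove an oracle inequality for the $\ell_1$ rule, valid for every signal, with the sharp constant 2. We then show that $s=2/\pi-1$ is the critical line for both rules.

The second part shows that the $\sqrt d$ barrier is not inherent in the energy constraint. It is overcome by an $\ell_p$ norm with $p$ slightly larger than 1, together with a tolerance that the true signal violates with high probability. Neither change works alone.

The minimax rates themselves are classical. To our knowledge, the constant 2, the failure below the critical line and the way to cross that line are new.

Section 2 defines the procedures. Sections 3 and 4 contain the two parts above, and Section 5 gives the proofs.

## 2 Methodology

### 2.1 Wavelet bases and Besov balls

Let $\{\phi_{\tau,k};\ \psi_{j,k},\ j\ge\tau\}$, $\tau\ge1$, be an orthonormal wavelet basis of $\mathbb L^2([0,1])$ with $2^j$ wavelets at level $j$ (Cohen et al. (1993)). Write $\alpha_\tau$ and $\beta_j\in\mathbb R^{2^j}$ for the coefficient vectors of $f$, and $\hat\alpha_\tau$, $\hat\beta_j$ for their empirical versions in (1.1). The symbol $\|\cdot\|$ denotes the Euclidean or $\mathbb L^2$ norm.

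For $1\le\pi,r\le\infty$ and $R>0$, we define $B=B^s_{\pi,r}(R)$ by
$$\|\alpha_\tau\|_\pi+\Big\|\big(2^{j(s+1/2-1/\pi)}\|\beta_j\|_\pi\big)_{j\ge\tau}\Big\|_r\le R .$$
For sufficiently regular wavelets, this norm is equivalent to the usual Besov norm. **Throughout, we assume that**
$$s'=s-(1/\pi-1/2)_+>0,$$
and we set
$$a_n=n^{-2s/(1+2s)},\qquad b_n=\big(\sqrt{\ln n}/n\big)^{4s'/(1+4s')}.$$
Then $b_n=o(a_n)$ if and only if $s>2/\pi-1$.

### 2.2 The procedures

After multiplication by $\sqrt n$, level $j$ is the model
$$y=\theta+z,\qquad z\sim\mathcal N(0,I_d),\tag{2.1}$$
with $d=2^j$ and $\theta=\theta_j=\sqrt n\beta_j$. For a tolerance $T\in[0,\infty]$ and $1\le p<\infty$, put
$$\hat\theta_{p,T}(y)=\operatorname{argmin}\{\|x\|_p:\ \|y-x\|^2\le T\}.$$
The rule $\hat\theta_{0,T}$ keeps the largest coordinates of $y$ in absolute value, and as few of them as possible subject to the same constraint.

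Given non-random tolerances $T=(T_j)$, define
$$\hat f_{p,T}=\sum_k\hat\alpha_{\tau,k}\phi_{\tau,k}+n^{-1/2}\sum_{j\ge\tau}\sum_k\big(\hat\theta_{p,T_j}(\sqrt n\hat\beta_j)\big)_k\,\psi_{j,k}.$$
For $p=0$ and $T_j=O(2^j)$, this rule satisfies Assumption H of [WLM]. With $\delta_j=2\sqrt{j2^j}$, our two choices of tolerances are
$$T_j^+=2^j+\delta_j,\qquad T_j^-=\begin{cases}(2^j-\delta_j)_+,&j\le(\ln n)^2,\\ \infty,&j>(\ln n)^2.\end{cases}$$
Neither depends on $s,\pi,r$ or $R$.

Our benchmark is ideal soft thresholding. Let $c_t(x)=\operatorname{sign}(x)(|x|\wedge t)$, applied coordinatewise, so that $y-c_t(y)$ is soft thresholding at $t$. Set
$$\mathcal R_\theta(t)=\mathbb E\|y-c_t(y)-\theta\|^2,\qquad \mathcal R^*_\theta=\inf_{0\le t\le\infty}\mathcal R_\theta(t),\qquad \mathcal O_n(f)=\frac1n\Big(2^\tau+\sum_{j\ge\tau}\mathcal R^*_{\theta_j}\Big).$$
Thus $\mathcal O_n(f)$ is the risk obtained when the best threshold for $f$ is supplied at every level.

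## 3 The $\ell_1$ and keep-or-kill procedures

### 3.1 Upper bounds

**Theorem 3.1.** *In model (2.1), let $T<\infty$ and $\varepsilon=(|T-d|+2\sqrt d)^{1/2}$. For every $\theta\in\mathbb R^d$,*
$$\sqrt{\mathcal R_\theta^*}-\varepsilon\ \le\ \big(\mathbb E\|\hat\theta_{1,T}-\theta\|^2\big)^{1/2}\ \le\ \sqrt{2\mathcal R_\theta^*}+\varepsilon .$$
*The factor 2 in front of $\mathcal R^*_\theta$ cannot be lowered. Moreover, along any sequence of problems with $\varepsilon^2=o(\mathcal R^*_\theta)$ and $\mathcal R^*_\theta=o(d)$, the risk is $(1+o(1))\mathcal R^*_\theta$.*

The discrepancy principle is often said to oversmooth. Theorem 3.1 bounds the cost: apart from the remainder, it is at most a factor 2, and it vanishes for sparse signals.

**Theorem 3.2.** *For $p\in\{0,1\}$ and $n$ large enough,*
$$\sup_{f\in B}\mathbb E\|\hat f_{p,T^+}-f\|^2\asymp a_n\vee b_n .$$
*In particular, these procedures attain the minimax rate if and only if $s>2/\pi-1$. In that case,*
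$$\sup_{f\in B}\big(\mathbb E\|\hat f_{1,T^+}-f\|^2-2\mathcal O_n(f)\big)\le o(a_n).$$

This range includes every ball with $s>1/\pi$. The inequality $s>2/\pi-1$ also occurs, as a sufficient condition, in the analysis of SureShrink by Donoho and Johnstone (1995).

**Remark 3.1.** No separate truncation is needed. The last level used is $\max\{j:\|\hat\beta_j\|^2>T_j^+/n\}$. This is the last-exceedance form of the random integer $\hat\jmath$ of [WLM] for $u\equiv1$, with the constant $\kappa_1$ replaced by a sequence tending to 1.

### 3.2 On the choice of the tolerances

In the next theorem, $p$ and the non-random tolerances may depend on $n$ and on the ball.

**Theorem 3.3.** *Let $1\le\pi<2$. For some $c>0$ and all large $n$, the maximal risk of $\hat f_{p,T}$ over $B$ is at least:*

1. *$c\,n^{-2s'/(1+2s')}$, for any $p$, if $T_j\ge K2^j$ for all $j$ and a fixed $K>1$;*
2. *$c\,n^{-4s'/(1+4s')}$, for any $p$, if $T_j\ge2^j$ for all $j$;*
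3. *$c\,n^{-4s'/(1+4s')}/\ln n$, for any tolerances, if $p\in\{0,1\}$.*

The first bound is the rate of linear estimators, in agreement with Remark 3.1 of [WLM]. When $s<2/\pi-1$, all three bounds exceed the minimax rate by a power of $n$.

### 3.3 Maxiset properties

Let $Max(\hat f,a_n)=\{f\in\mathbb L^2:\ \sup_na_n^{-1}\mathbb E\|\hat f-f\|^2<\infty\}$.

**Proposition 3.1.** *For every $s>0$,*
$$Max(\hat f_{1,T^+},a_n)=\Big\{f\in\mathbb L^2:\ \sup_n\frac{\mathcal O_n(f)}{a_n}<\infty,\quad \sup_j\,(j2^j)^{s}\|\beta_j\|^2<\infty\Big\}.$$

So the procedure has the maxiset of ideal soft thresholding, intersected with a logarithmic modification of $B^{s/2}_{2,\infty}$.

## 4 Procedures with a tolerance below the noise level

By Theorem 3.3, crossing the critical line within our family requires both $p>1$ and some tolerances $T_j<2^j$. We now show that these two changes suffice. From here on, $Z$ denotes a standard normal variable.

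### 4.1 A risk bound without the $\sqrt d$ term

**Theorem 4.1.** *In model (2.1), let $p=1+1/m$ with $m\ge2$, and let $T<\infty$. For all $\theta\in\mathbb R^d$, $t\ge1$, $\pi\in[1,2]$ and $\mu\in[1,m]$,*
$$\mathbb E\|\hat\theta_{p,T}-\theta\|^2\le C\Big\{t^{2-\pi}\|\theta\|_\pi^\pi+d\,t^{1-\mu}\,\mathbb E|Z|^{\mu+1}+\mathbb E(T-\|z\|^2)_++(4m)^m\Big(1+\frac{(d-T)^2}{d}\Big)\Big\},$$
*where $C$ is an absolute constant.*

For fixed $p$, $d=2^j$ and $T=(d-\delta_j)_+$, the last two terms are $O(\ln d)$.

The mechanism is the following. A tolerance below $\|z\|^2$ leaves no slack in which a large coefficient can hide, but it forces the fit to remove an energy $\Gamma=\|z\|^2-T$ from the noise. The $\ell_1$ rule does this on a few coordinates, at a loss of order $\Gamma/\ln d$. For $p>1$ the correction is spread over all coordinates, and the loss is only of order $\Gamma^2/d$.

### 4.2 Minimax properties

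**Theorem 4.2.** *Let $p_n=1+1/m_n$, where $m_n\ge2$ and $m_n\ln m_n=o(\ln n)$. If $\liminf m_n>2s/s'-1$, then*
$$\sup_{f\in B}\mathbb E\|\hat f_{p_n,T^-}-f\|^2=O(a_n).$$
*If $m_n\to\infty$, this holds for all $\pi,r\ge1$ and $s>(1/\pi-1/2)_+$, and in addition*
$$\sup_{f\in B}\big(\mathbb E\|\hat f_{p_n,T^-}-f\|^2-2\mathcal O_n(f)\big)\le o(a_n).$$

For instance, $m_n=2\vee\ln\ln n$ gives one procedure that is rate-optimal over all these balls.

**Conclusion:** Under Gaussian noise of known level, one energy constraint per level is enough for adaptive estimation at the exact minimax rate, including the case $1\le\pi<2$.

## 5 Appendix: proofs of Theorems

The positive constants $c,C$ may change from line to line. In statements about $B$, they may depend on its parameters.

### Preliminaries

For $p=1+1/m$, $m\ge2$ and $0<t<\infty$, let $\rho_t$ be the odd function defined by
$$\rho_t(x)+t\big(\rho_t(x)/t\big)^m=x,\qquad x\ge0 .$$
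For $p=1$, let $\rho_t=c_t$. In both cases put $\rho_0=0$, $\rho_\infty(x)=x$ and $\eta_t(x)=x-\rho_t(x)$. On $\mathbb R_+$, the function $\rho_t$ is non-decreasing, concave and 1-Lipschitz. It is also non-decreasing in $t$.

The Lagrange conditions give $\hat\theta_{p,T}=\eta_{\hat t}(y)$. Here $\hat t=\infty$ if $\|y\|^2\le T$, and $\|\rho_{\hat t}(y)\|^2=T$ otherwise. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, monotonicity in $t$ yields
$$\|\hat\theta_{p,T}-\eta_t(y)\|^2\le\big|T-\|\rho_t(y)\|^2\big|,\qquad 0\le t\le\infty.\tag{5.1}$$
This comparison, and its use at a deterministic balancing parameter, follow the approach of Blanchard et al. (2018) for projections.

Concavity and oddness give $|\rho_t(x)-\rho_t(x')|\le2\rho_t(|x-x'|)$. Since $\eta_t(y)-\theta=\eta_t(z)+\rho_t(z)-\rho_t(y)$, we obtain
$$\|\eta_t(y)-\theta\|\le\|\eta_t(z)\|+2\|\rho_t(\theta)\|.\tag{5.2}$$

For $|\lambda|\le1/4$ we have $\mathbb Ee^{\lambda(\|z\|^2-d)}\le e^{2d\lambda^2}$. Take $d=2^j$ with $j\ge4$ and $\lambda=\frac12\sqrt{j/d}$, and use $x_+\le e^{\lambda x}/\lambda$. As $2d\lambda^2-\lambda\delta_j=-j/2$ and $j\lambda$ is bounded,
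$$\mathbb E\Big(\big|\|z\|^2-d\big|-\delta_j+12j\Big)_+\le C(2/e)^{j/2}.\tag{5.3}$$
Enlarging $C$ covers $j<4$.

We shall also use that $|x+Z|$ is stochastically larger than $|Z|$.

### Proof of Theorem 3.1

Put $L_x(t)=\mathbb E(Z-c_t(x+Z))^2$ and $D_x(t)=\mathbb E\,c_t(x+Z)^2$, so that $\mathcal R_\theta(t)=\sum_kL_{\theta_k}(t)$. Stein's identity and differentiation under the expectation give the classical formulas
$$L_x(t)=D_x(t)-1+2\,\mathbb P(|x+Z|>t),\qquad \partial_xL_x(t)=2x\,\mathbb P(|x+Z|\le t).\tag{5.4}$$

Define the balancing threshold $v$ by $\sum_kD_{\theta_k}(v)=d$. The left side increases continuously from $0$ to $d+\|\theta\|^2$ and is less than $d$ at $1$. Hence $1<v<\infty$ if $\theta\ne0$. If $\theta=0$, then $v=\infty$ and $\mathcal R_\theta(v)=0$. By (5.4),
$$\mathcal R_\theta(v)=2\sum_k\mathbb P(|y_k|>v)\ge2d\,\mathbb P(|Z|>v).\tag{5.5}$$

The Gaussian Poincaré inequality gives $\operatorname{Var}c_t(x+Z)^2\le4D_x(t)$. Therefore
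$$\operatorname{Var}\|c_t(y)\|^2\le4d,\qquad t\le v.\tag{5.6}$$
Combining this with (5.1), we get $\mathbb E\|\hat\theta_{1,T}-\eta_v(y)\|^2\le\varepsilon^2$. So the root risk of $\hat\theta_{1,T}$ is within $\varepsilon$ of $\sqrt{\mathcal R_\theta(v)}$. The two inequalities of the theorem now follow from the next lemma, proved below.

**Lemma 5.1.** *We have $\big(1-\min(\frac12,v^{-2})\big)\mathcal R_\theta(v)\le\mathcal R^*_\theta\le\mathcal R_\theta(v)$.*

By (5.5) and the lemma, $d\,\mathbb P(|Z|>v)\le\mathcal R^*_\theta$. Thus $\mathcal R^*_\theta=o(d)$ forces $v\to\infty$, which proves the last assertion.

For sharpness, take $T=d$ and $\theta=(h,\dots,h)$ with $h\to\infty$. Almost surely, $\hat t=1$ and $\hat\theta_{1,T}-\theta=z-(1,\dots,1)$ for $h$ large. Since $\|\hat\theta_{1,T}-\theta\|\le\|z\|+\sqrt d$, the risk tends to $2d$. On the other hand, $\mathcal R^*_\theta\le\mathcal R_\theta(0)=d$ and $\varepsilon^2=2\sqrt d$. Let $d\to\infty$. ∎

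### Proof of Lemma 5.1

We may assume $\theta\ne0$. We compare $v$ with an arbitrary threshold $t$.

*The case $t>v$.* The derivative formula in (5.4) gives $L_x(v)-L_0(v)\le L_x(t)$. Given $Z>v$, the overshoot $Z-v$ has density proportional to $e^{-vu-u^2/2}$ on $u>0$. It is therefore stochastically smaller than both $|Z|$ and an exponential variable of rate $v$. Hence
$$L_0(v)=\mathbb E(|Z|-v)_+^2\le\min(1,2v^{-2})\,\mathbb P(|Z|>v).$$
Summing over the coordinates and using (5.5), we get
$$\mathcal R_\theta(v)\le\mathcal R_\theta(t)+\min(\tfrac12,v^{-2})\,\mathcal R_\theta(v).$$

*The case $t\le v$.* Set
$$\kappa=\frac2{2-v^{-2}},\qquad \nu=\frac{\big(1+v^2-\kappa(1+t^2)\big)_+}{v^2-1},$$
$$F(x)=\kappa L_x(t)-L_x(v)+\nu\,(D_x(v)-1).$$
It suffices to prove that the even function $F$ is non-negative. Indeed, summing $F(\theta_k)$ over $k$ cancels the last term and gives $\mathcal R_\theta(t)\ge(1-v^{-2}/2)\mathcal R_\theta(v)$, and $v^{-2}/2\le\min(\frac12,v^{-2})$.

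We first reduce to the endpoints $x=0$ and $x=\infty$. Let $g$ be the standard normal density. The variable $U=|x+Z|$ has density $2g(u)e^{-x^2/2}\cosh(xu)$ on $u>0$. Consequently
$$g(v-x)-g(v+x)=x\,\mathbb E\Big[\frac{g(v)}{g(U)}1_{\{U\le v\}}\Big].$$
Also,
$$\partial_xD_x(v)=2\,\mathbb E\big[(x+Z)1_{\{U\le v\}}\big]=2\big(x\,\mathbb P(U\le v)+g(v+x)-g(v-x)\big).$$
With (5.4), this gives
$$F'(x)=2x\,\mathbb E\big[w(U)1_{\{U\le v\}}\big],\qquad w(u)=\kappa1_{\{u\le t\}}-1+\nu\Big(1-\frac{g(v)}{g(u)}\Big).$$
The function $w$ is non-increasing on $[0,v]$. For $x'>x\ge0$, the ratio $\cosh(x'u)/\cosh(xu)$ increases with $u$. Hence $\mathbb E[w(U)\mid U\le v]$ is non-increasing in $x\ge0$. So $F'$ changes sign at most once on $(0,\infty)$, from positive to negative, and $F\ge\min(F(0),F(\infty))$.

By the choice of $\nu$,
$$F(\infty)=\kappa(1+t^2)-(1+v^2)+\nu(v^2-1)\ge0,$$
with equality if $\nu>0$. If $\nu=0$, then $F(0)=\kappa L_0(t)-L_0(v)\ge0$.

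Suppose that $\nu>0$. Put $P=\mathbb P(|Z|>v)$ and $\lambda=\mathbb E[Z\mid Z>v]$, so that $\mathbb E[Z^2\mid Z>v]=1+v\lambda$. Then
$$L_0(t)\ge P\big(1+t^2+(v-2t)\lambda\big),\quad L_0(v)=P(1+v^2-v\lambda),\quad D_0(v)-1=P(v^2-1-v\lambda).$$
In the resulting bound for $F(0)$, the terms without $\lambda$ add up to $PF(\infty)=0$. What remains is
$$F(0)\ge P\lambda\big(\kappa(v-2t)+v-\nu v\big)=\frac{P\lambda v\kappa}{v^2-1}\Big(t-v+\frac1v\Big)^2\ge0.\qquad∎$$

### Proof of Theorem 3.2

We use the following lemma, proved below. Put
$$Q_\theta(t)=\sum_k(\theta_k^2\wedge t^2)+d\,\mathbb E\big[Z^21_{\{|Z|>t/2\}}\big].$$

**Lemma 5.2.** *In model (2.1), with absolute constants:*

(a) *For finite $t,T\ge0$, $\ \mathbb E\|\hat\theta_{0,T}-\theta\|^2\le C\big(Q_\theta(t)+t^2+|T-d|+\sqrt d\big)$.*

(b) *If $p\in\{0,1\}$, $d=2^j$ and $T=T_j^+$, then $\mathbb E\|\hat\theta_{p,T}-\theta\|^2\le C\big(\|\theta\|^2+(2/e)^{j/2}\big)$.*

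(c) *If $d$ is large enough and $\|\theta\|^2\le T-d+\sqrt d$, then $\mathbb E\|\hat\theta_{p,T}-\theta\|^2\ge\|\theta\|^2/10$ for every $p$.*

*The upper bounds.* Define
$$\Lambda_n(f)=n^{-1}+\sum_j\big(\|\beta_j\|^2\wedge(\delta_j/n)\big).$$
At the levels where $\|\theta_j\|^2>\delta_j$, apply Theorem 3.1. At the other levels, apply Lemma 5.2(b) and the bound $\mathcal R^*_{\theta_j}\le\|\theta_j\|^2$. Minkowski's inequality gives, for every $f\in\mathbb L^2$,
$$\sqrt{\mathcal O_n(f)}-C\sqrt{\Lambda_n(f)}\le\big(\mathbb E\|\hat f_{1,T^+}-f\|^2\big)^{1/2}\le\sqrt{2\mathcal O_n(f)}+C\sqrt{\Lambda_n(f)}.\tag{5.7}$$

If $\pi>2$, then $\|\beta_j\|\le R2^{-js}$ on $B$ by Hölder's inequality, so we may assume $\pi\le2$. Choose $J$ with $2^J\asymp n^{1/(1+2s)}=na_n$. On $B$,
$$\|\beta_j\|\le R2^{-js'},\qquad \|\theta_j\|_\pi^\pi\le C2^J2^{-(j-J)\pi s'}.\tag{5.8}$$
Splitting the sum at $2^j\asymp(n/\sqrt{\ln n})^{2/(1+4s')}$ gives $\Lambda_n(f)\le Cb_n$.

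As comparison thresholds, take $t_j=4\sqrt{(j-J)_+}$, following Delyon and Juditsky (1996). For $j\le J$ we have $Q_{\theta_j}(t_j)=2^j$. For $j=J+i$ with $i\ge1$, (5.8) and the inequality $x^2\wedge t^2\le t^{2-\pi}|x|^\pi$ give
$$Q_{\theta_j}(t_j)\le C2^J\big(i^{1-\pi/2}2^{-i\pi s'}+(2/e)^i\big).$$
Hence $\sum_jQ_{\theta_j}(t_j)\le C2^J$.

By (5.2), $\mathcal R^*_\theta\le8Q_\theta(t)$, so $\mathcal O_n(f)\le Ca_n$ on $B$. Both upper bounds for $p=1$ now follow from (5.7). For $p=0$, use Lemma 5.2(a) in place of Theorem 3.1. Since $t_j^2\le C\delta_j$, the risk is at most $C(2^J/n+\Lambda_n(f))\le C(a_n+b_n)$.

*The lower bound.* The bound $ca_n$ is the classical minimax lower bound, and it suffices when $\pi\ge2$. Let $\pi<2$. The function $\beta\psi_{j,0}$ belongs to $B$ when $|\beta|\le R2^{-js'}$. By Lemma 5.2(c), for every $p$ and every large $j$ with $T_j\ge2^j$,
$$\sup_{f\in B}\mathbb E\|\hat f_{p,T}-f\|^2\ge\frac1{10}\min\Big(R^22^{-2js'},\ \frac{T_j-2^j+2^{j/2}}n\Big).\tag{5.9}$$
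For $T=T^+$ and $2^j\asymp(n/\sqrt{\ln n})^{2/(1+4s')}$, the right side is at least $cb_n$. ∎

### Proof of Lemma 5.2

(a) Let $h_k=y_k1_{\{|y_k|>t\}}$. Both $h$ and $\hat\theta=\hat\theta_{0,T}$ keep the largest coordinates of $y$. If $\hat\theta$ keeps no more of them than $h$, then $\|\hat\theta-h\|^2\le T-\|y-h\|^2$. Otherwise, the smallest coordinate kept by $\hat\theta$ has modulus at most $t$, and removing it violates the constraint. In both cases,
$$\|\hat\theta-h\|^2\le\big|T-\|y-h\|^2\big|+t^2 .$$

Put $q_k=(\theta_k^2\wedge t^2)+z_k^21_{\{|z_k|>t/2\}}$. Consider separately the cases $|z_k|>t/2$, $|z_k|\le t/2<|\theta_k|$ and $|z_k|\vee|\theta_k|\le t/2$. In each of them,
$$(h_k-\theta_k)^2\le9q_k,\qquad \big|(y_k-h_k)^2-z_k^2-2\theta_kz_k1_{\{|\theta_k|\le t/2\}}\big|\le7q_k .$$
Writing $Q=Q_\theta(t)$, we obtain $\mathbb E\|h-\theta\|^2\le9Q$ and $\mathbb E\big|\|y-h\|^2-\|z\|^2\big|\le7Q+2\sqrt Q$. Since $\mathbb E\big|\|z\|^2-T\big|\le|T-d|+\sqrt{2d}$, assertion (a) follows.

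(b) We have
$$\|\hat\theta_{p,T}\|^2\le\big(\|y\|^2-T+\max_ky_k^2\big)_+ .$$
This is trivial if $\|y\|^2\le T$. Otherwise it follows from (5.1) with $t=\infty$ when $p=1$, and from minimality when $p=0$.

Write $\langle\theta,z\rangle=\|\theta\|\zeta$ with $\zeta$ standard normal, and let $M=\max(\zeta^2,z_1^2,\dots,z_d^2)$. Then $\|y\|^2+\max_ky_k^2\le4\|\theta\|^2+\|z\|^2+3M$, so
$$\|\hat\theta_{p,T}\|^2\le4\|\theta\|^2+(\|z\|^2-T+12j)_++3(M-4j)_+ .$$
We conclude by (5.3) and the bound $\mathbb E(M-4j)_+\le2(d+1)e^{-2j}$.

(c) On the event $\{\|z\|^2\le d-\sqrt d,\ \langle\theta,z\rangle\le0\}$, we have $\|y\|^2\le T$ and so $\hat\theta_{p,T}=0$. By symmetry, this event has probability at least $\frac12\mathbb P(\|z\|^2\le d-\sqrt d)$. That quantity tends to $\frac12\mathbb P(Z>2^{-1/2})>1/10$. ∎

### Proof of Theorem 3.3

Assertions 1 and 2 follow from (5.9), with $2^j\asymp n^{1/(1+2s')}$ and $2^j\asymp n^{2/(1+4s')}$ respectively.

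For assertion 3, take $d=2^j\asymp n^{2/(1+4s')}$. If $T_j\ge d$, use (5.9) again. If $T_j<d$, take $f=0$. It then suffices to prove that
$$\mathbb E\|\hat\theta_{p,T_j}(z)\|^2\ge c\sqrt d/\ln d .$$
The event $A=\{\|z\|^2\ge d+\sqrt d\}$ has probability at least $0.23$ for large $d$. For $p=0$, we have $\|\hat\theta_{0,T_j}\|^2\ge\|z\|^2-T_j\ge\sqrt d$ on $A$, as required.

For $p=1$, define $t_0$ by $d\,\mathbb P(|Z|>t_0)=\sqrt d/20$. Then $t_0^2\asymp\ln d$. By (5.4) and $L_0\ge0$,
$$\mathbb E(Z^2-t_0^2)_+\le2\,\mathbb P(|Z|>t_0).$$
By Markov's inequality, the event $A'=\{\sum_k(z_k^2-t_0^2)_+<\sqrt d\}$ has probability at least $0.9$. On $A\cap A'$ we have $\|c_{t_0}(z)\|^2>d>T_j$, so $\hat t<t_0$. On this event,
$$\|\hat\theta_{1,T_j}\|^2\ge t_0^{-2}\,\#\{k:|z_k|>t_0+1/t_0\}.$$
The count is binomial, with mean asymptotic to $\sqrt d/(20e)$. It exceeds half its mean with probability tending to 1, which completes the proof. ∎

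### Proof of Proposition 3.1

The second condition in the proposition is equivalent to $\|\beta_j\|^2\le C\delta_j^{-2s}$. Since $\delta_j$ grows geometrically, it implies $\Lambda_n(f)\le Ca_n$. Under this condition, (5.7) shows that the risk is $O(a_n)$ if and only if $\mathcal O_n(f)$ is.

It remains to prove that the condition is necessary. Let $f$ belong to the maxiset. For large $j$ with $\beta_j\ne0$, take $n=\lfloor\delta_j/\|\beta_j\|^2\rfloor$. Lemma 5.2(c) gives
$$\|\beta_j\|^2\le Ca_n\le C\big(\|\beta_j\|^2/\delta_j\big)^{2s/(1+2s)},$$
which is the required bound. ∎

### Proof of Theorem 4.1

For $x\ge0$, we shall use four properties.

1. If $x\le2t$, then $\rho_t(x)\le t$, so $\eta_t(x)\le\rho_t(x)$ and $\rho_t(x)\ge x/2$.
2. If $t'<t$, then $\rho_t-\rho_{t'}$ is non-decreasing. Indeed, $\rho_t'=(1+m\eta_t/\rho_t)^{-1}$ is non-decreasing in $t$.
3. For every $t'\ge0$, $\eta_{t'}(x)\le(1\vee x)^m\eta_{t'}(1)$. Indeed, concavity gives $\rho_{t'}(x)\le(1\vee x)\rho_{t'}(1)$, and the case $t'=0$ is immediate.
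4. We have $\rho_t(x)^2\le t^{2-\pi}x^\pi$ and $\eta_t(x)\le t^{1-\mu}x^\mu$. These follow from $\rho_t(x)\le x\wedge t(x/t)^{1/m}$ and $\eta_t(x)\le x\wedge t(x/t)^m$.

Write $\hat\theta=\hat\theta_{p,T}$, and set
$$G=\|\rho_t(\theta)\|^2,\qquad V=\|z\|^2-\|\rho_t(z)\|^2,\qquad X=\|\rho_t(y)\|^2-\|\rho_t(z)\|^2,\qquad \Gamma=\|z\|^2-T .$$
Then $\|\rho_t(y)\|^2-T=\Gamma-V+X$, and $G\le t^{2-\pi}\|\theta\|_\pi^\pi$. Since $V=\sum_k\eta_t(z_k)(z_k+\rho_t(z_k))$ and $\mathbb P(|Z|\ge1)>0.3$,
$$\|\eta_t(z)\|^2\le V,\qquad \frac d4\,\eta_t(1)\le\mathbb EV\le2d\,t^{1-\mu}\,\mathbb E|Z|^{\mu+1}.\tag{5.10}$$

*The upper bound for $X$.* Let $X_k=\rho_t(y_k)^2-\rho_t(z_k)^2$ and $e_k=|\rho_t(\theta_k)|$. Then $|X_k|\le4e_k^2+4e_k|z_k|$, so $\mathbb EX_k^2\le32(e_k^4+e_k^2)$.

If $|\theta_k|\ge1$, then $e_k\ge1/2$ by property 1, so $\mathbb E|X_k|\le12e_k^2$. If $|\theta_k|<1$, then
$$0\le\mathbb EX_k\le\theta_k^2\le4e_k^2 .$$
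Here the first inequality is stochastic ordering. The second follows from Taylor's formula, because $\rho_t^2$ is even and $(\rho_t^2)''=2\rho_t'^2+2\rho_t\rho_t''\le2$. The third is property 1. By independence,
$$\mathbb E|X|\le12G+\sqrt{32(G^2+G)}\le C(G+1).\tag{5.11}$$

*A first bound on the loss.* Put $S=G+V+\mathbb EV+|X|$. By (5.1), (5.2) and (5.10),
$$\|\hat\theta-\theta\|^2\le C(S+|\Gamma|).\tag{5.12}$$
On $\{\Gamma\le S\}$, the right side is at most $C\big(S+(T-\|z\|^2)_+\big)$. By (5.10) and (5.11), its expectation satisfies the claimed bound.

Let $N=\#\{k:|y_k|\ge1\}$. Since $\mathbb EN\ge0.3d$, Chebyshev's inequality gives $\mathbb P(N<d/4)\le C/d$. Hence
$$\mathbb E\big[|\Gamma|1_{\{N<d/4\}}\big]\le C(\mathbb E\Gamma^2/d)^{1/2}\le C\big(1+(d-T)^2/d\big).$$
So (5.12) also suffices on $\{N<d/4\}$.

*The event $\{\Gamma>S,\ N\ge d/4\}$.* Here $0<\|\rho_t(y)\|^2-T\le2\Gamma$. Thus $\hat t<t$ and $\|\rho_{\hat t}(y)\|^2=T$. By properties 1 and 2,
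$$2\Gamma\ge\sum_k\big(\rho_t(y_k)^2-\rho_{\hat t}(y_k)^2\big)\ge N\rho_t(1)\big(\rho_t(1)-\rho_{\hat t}(1)\big)\ge\frac d8\big(\eta_{\hat t}(1)-\eta_t(1)\big).$$
By (5.10), $\eta_t(1)\le4\Gamma/d$. Therefore $\eta_{\hat t}(1)\le20\Gamma/d$.

Now apply the pathwise inequality (5.2) at $\hat t$, with property 3 and $\|\rho_{\hat t}(\theta)\|^2\le G$:
$$\|\hat\theta-\theta\|^2\le8G+800\,\frac{\Gamma^2}{d^2}\sum_k(1\vee|z_k|)^{2m}.$$
We have $(\mathbb E\Gamma^4)^{1/2}\le C(d+(d-T)^2)$ and $\mathbb E|Z|^{4m}\le(4m)^{2m}$. By the Cauchy–Schwarz inequality, the last term has expectation at most $C(4m)^m\big(1+(d-T)^2/d\big)$. ∎

### Proof of Theorem 4.2

As before, we may assume $\pi\le2$, and we use $J$ and (5.8). Write $m=m_n$. Level risks are expressed in the normalization (2.1).

*The rate.* Fix $\mu$ with $2s/s'-1<\mu<\liminf m_n$. Since $(2-\pi)/(\pi s')=2s/s'-2$, there is $\gamma>0$ such that
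$$\gamma(\mu-1)>1,\qquad\gamma(2-\pi)<\pi s' .$$

At a level $j\le J$, the constraint alone bounds the risk by $2T_j^-+2\cdot2^j\le4\cdot2^j$.

At a level $j=J+i\le(\ln n)^2$ with $i\ge1$, apply Theorem 4.1 with $t=2^{\gamma i}$. By (5.3) and (5.8), the risk is at most
$$C2^J\Big(2^{i(\gamma(2-\pi)-\pi s')}+2^{i(1-\gamma(\mu-1))}\Big)+C(4m)^mj .$$
The last terms add up to at most $C(4m)^m(\ln n)^4=n^{o(1)}$.

The levels beyond $(\ln n)^2$ contribute at most $Cn2^{-2s'(\ln n)^2}=o(1)$.

The total is $O(2^J)$, which proves the first assertion. The same bounds show that, for each fixed $K$, the levels with $|j-J|>K$ contribute at most $(C2^{-cK}+o(1))2^J$.

*The constant 2.* Suppose that $m\to\infty$. By the last observation, it suffices to prove that for fixed $K$,
$$\mathbb E\|\hat\theta_{p_n,T_j^-}-\theta_j\|^2\le2\mathcal R^*_{\theta_j}+o(d),\qquad d=2^j,\tag{5.13}$$
uniformly over $f\in B$ and $|j-J|\le K$. At these levels, (5.8) and Hölder's inequality give $\mathbb E\|y\|_1\le C_Kd$.

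We first check that
$$\epsilon_m=\sup_{x>0}\frac{(\rho_1(x)-c_1(x))^2}{x}\longrightarrow0 .$$
For $x\le2$, the ratio is at most $\eta_1(1)$. This number solves $\eta=(1-\eta)^m$, so it tends to 0. For $x\ge2$, Bernoulli's inequality gives $0\le\rho_1(x)-1\le x^{1/m}-1\le2\sqrt x/m$, so the ratio is at most $4/m^2$.

Fix $H>1$. Let $v$ be the balancing threshold of $\theta_j$ from the proof of Theorem 3.1, and put $t=v\wedge H$ and $\omega_H=\mathbb E(Z^2-H^2)_+$. Stochastic ordering gives
$$0\le d-\mathbb E\|c_t(y)\|^2\le d\omega_H .$$
Using $(a-b)^2\le a^2-b^2$ and (5.6), we deduce that
$$\mathbb E\|c_v(y)-c_t(y)\|^2\le d\omega_H,\qquad \mathbb E\big|T_j^--\|c_t(y)\|^2\big|\le d\omega_H+\delta_j+2\sqrt d .$$
By scaling,
$$\mathbb E\|\rho_t(y)-c_t(y)\|^2\le\epsilon_mH\,\mathbb E\|y\|_1=o(d).$$
The Cauchy–Schwarz inequality then gives $\mathbb E\big|\|\rho_t(y)\|^2-\|c_t(y)\|^2\big|=o(d)$. With (5.1) and the triangle inequality, these estimates yield
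$$\mathbb E\big\|\hat\theta_{p_n,T_j^-}-(y-c_v(y))\big\|^2\le6d\omega_H+o(d).$$
Since $H$ is arbitrary, the left side is $o(d)$, uniformly. Finally, Lemma 5.1 gives $\mathcal R_{\theta_j}(v)\le2\mathcal R^*_{\theta_j}\le2d$, and (5.13) follows. ∎

## References

[WLM] *Wavelet procedures, Lepski method and minimax optimality over Besov spaces.*

Berk, A., Plan, Y. and Yilmaz, Ö. (2021). Sensitivity of $\ell_1$ minimization to parameter choice. *Inf. Inference* 10.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 12.

Blanchard, G. and Mathé, P. (2012). Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems* 28.

Celisse, A. and Wahl, M. (2021). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *J. Mach. Learn. Res.* 22.

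Chen, S. S., Donoho, D. L. and Saunders, M. A. (1998). Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.* 20.

Chesneau, C. and Lecué, G. (2006). Adapting to unknown smoothness by aggregation of thresholded wavelet estimators. arXiv:math/0612546.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* 90.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* 33.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* 6.

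Morozov, V. A. (1966). On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* 7.

Nguyen, M. and Mücke, N. (2026). A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.

Stankewitz, B. (2024). Early stopping for $L^2$-boosting in high-dimensional linear models. *Ann. Statist.* 52.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* 33.
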